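\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\KL}{\operatorname{KL}}

\title{Random-Cluster Reweighting in Continuous Space:\\
Consistency and Monte Carlo Rates for Steady States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
RiteWeight estimates a steady state from mis-distributed trajectory segments by
repeatedly reweighting them with random clusters. It was designed to remove
discretization error, but its original analysis only identifies a fixed point on
a finite state space. Here, we analyze finitely many segments in continuous
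space. With two clusters, an explicit learning rate, and early stopping,
RiteWeight recovers the steady state of every Feller chain with a unique
stationary distribution on a compact subset of $\mathbb{R}^d$. The dynamics may
be irreversible, and the starting points may be chosen adaptively as long as they
cover the space. For $N$ independent segments, the flux error is $O(N^{-1/2})$ in
every dimension when the true log-weights have finite norm in the space generated
by the clusters. We then introduce a rectified variant that attains this rate
with no regularity of the weights, provided the dynamics escape from small sets.
For diffusions with bounded measurable drift, its error is the inverse square
root of the total simulation time, uniformly as the lag time tends to zero. By
comparison, a Markov state model with $n$ prescribed states can have bias of
order $n^{-2/d}$ even with infinite data.

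\section*{Significance}
Short simulations are cheap and easy to run in parallel, but they inherit the
bias of their starting points. Correcting the bias with a grid requires a number
of cells that can grow exponentially with dimension. This report proves that
coarse random clusters can replace the grid, in and out of equilibrium. For
diffusive dynamics, it also proves that a simulation budget can be divided into
arbitrarily short segments without weakening the error bound.

\section{Introduction}

Suppose we observe trajectory segments $(X_i,Y_i)$ for $i=1,\dots,N$. Each
endpoint $Y_i$ is generated from $X_i$ by an unknown Markov kernel $P$, and the
starting points have an unknown distribution. We seek weights that turn the
starting points into a sample from the stationary distribution $\pi$.

The usual method partitions configuration space and reweights by the stationary
vector of a Markov state model (MSM) \cite{voelz}. This leaves the distribution
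inside each state uncorrected. Kania, Webber, Simpson, Aristoff, and Zuckerman
\cite{rw} proposed RiteWeight, which repeats the correction with a fresh random
partition each time; see also \cite{awz}. Their experiments support three claims:
the method accepts data from arbitrary starting points, it has no discretization
error, and it works at very short lag times.

Their theorem identifies the fixed point on a finite state space, which does not
settle these claims. In continuous space, a data set with $2N$ distinct points
has no weights that balance the flux across almost every hyperplane, since such
weights would satisfy $\sum_i w_i\delta_{X_i}=\sum_i w_i\delta_{Y_i}$. The
question is therefore statistical: can the iteration remove the bias before its
$N$ free weights fit the noise?

Related analyses treat finite state spaces, including the local convergence of
aggregation methods \cite{earle} and the sampling error of MSM-type estimates
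\cite{cheng}. Other continuous-space reweighting methods appear in
\cite{wu,krivov}. The closest statistical theory concerns off-policy evaluation
in reinforcement learning, where stationary weights are learned by stochastic
approximation \cite{hallak} or by balancing test functions \cite{liu,wen,wang}.
Minimax estimators attain the rate $N^{-1/2}$ when both the weights and the value
function belong to small known classes \cite{uehara}. Van der Laan and Kallus
\cite{fore} stabilize an iteration for log-weights using the contraction of
relative entropy, a mechanism that we also use. Without a model for the weights,
Xie and Jiang \cite{xie} obtain the rate $N^{-1/4}$ in a discounted problem with
bounded transition density. For a diffusion at lag time $\tau$, that density bound
grows like $\tau^{-d/2}$. Li and Jiang \cite{qmmr} give dimension-free
finite-horizon bounds in terms of the size of the fitted weights, which can grow
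exponentially with the horizon. Overlap between the sampled and target
distributions does not by itself prevent such growth \cite{jia}.

The present report proves a version of each of the three claims. The first two
hold for RiteWeight itself, with a particular choice of its parameters. The third
holds for a new variant that needs neither a model for the weights nor a bounded
transition density. Our proofs control the squared norm of an accumulated
imbalance, as in Blackwell approachability \cite{blackwell} and defensive
forecasting \cite{vovk}.

\section{Reweighting algorithms}

A \emph{random cluster} is a random function $\chi:\X\to[0,1]$ on configuration
space, with law $\nu$. It is \emph{hard} if $\chi=1_A$ for a set $A$. We assume
that $\chi(x)$ is jointly measurable and that $\HH=L^2(\nu)$ is separable.
Unsubscripted norms and inner products refer to $\HH$. Define
\[
\Phi(x)=\bigl(\chi\mapsto\chi(x)-\tfrac12\bigr)\in\HH,
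\qquad
u_\theta(x)=\langle\theta,\Phi(x)\rangle\quad(\theta\in\HH).
\]
Thus $\|\Phi(x)\|\le\frac12$, and $u_\theta$ is a superposition of clusters with
coefficients $\theta$.

We measure the error of a probability measure $\mu$ by the root mean square net
flux into a random cluster under the \emph{true} dynamics:
\[
\I(\mu)=\Bigl(\E_\chi\bigl[(\mu P)(\chi)-\mu(\chi)\bigr]^2\Bigr)^{1/2}
=\Bigl\|\int(P\Phi-\Phi)\,d\mu\Bigr\|.
\]
This one number controls every observable whose Poisson equation is solved by a
superposition of clusters:
\begin{equation}\label{eq:obs}
f-\pi(f)=u_\theta-Pu_\theta
\quad\Longrightarrow\quad
|\mu(f)-\pi(f)|\le\|\theta\|\,\I(\mu).
\end{equation}

\subsection{RiteWeight with a flux-scaled learning rate}\label{sec:rw}

The user chooses a step size $\eta\le\frac12$ and a number of iterations $T$. We
call $s=\eta T$ the \emph{duration}.
\begin{enumerate}
\item Start with $w_i^0=1/N$.
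\item Draw a hard cluster $A\sim\nu$, independently of the data and of earlier
draws. Let $w_A$ be the weight of the segments that start in $A$. Let
$F_{\rm in}$ and $F_{\rm out}$ be the weights of those that enter and leave $A$.
\item Set $G=w_AF_{\rm in}+(1-w_A)F_{\rm out}$ and $r=\eta G$. If $G=0$, keep the
weights. Otherwise let $(p_A,p_{A^c})$ be the stationary vector of the weighted
two-state MSM, and replace each $w_i$ by $(1-r)w_i+r\,w_i\,p_I/w_I$, where
$I\in\{A,A^c\}$ contains $X_i$.
\item Perform steps 2--3 a total of $T$ times. Return
$\bar w=T^{-1}\sum_{t<T}w^t$ and $\bar\mu=\sum_i\bar w_i\delta_{X_i}$.
\end{enumerate}
Step 3 is the update with learning rate $r$ from \cite{rw}; only the rule
$r=\eta G$ is new. Since $p_A=w_AF_{\rm in}/G$, this rule cancels the denominator
of the MSM solution, and the update becomes
\begin{equation}\label{eq:update}
w_i\leftarrow w_i\bigl[1+\eta\,(F_{\rm in}-F_{\rm out})\,(1_A(X_i)-w_A)\bigr].
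\end{equation}
This formula also holds when $G=0$, and it keeps all weights positive.

\subsection{Rectified reweighting}\label{sec:rect}

By \eqref{eq:update}, RiteWeight approximately exponentiates the net flux
accumulated by the clusters containing a point. The variant replaces the
exponential by a positive part and visits each segment once. The user chooses
step sizes $\alpha,\beta>0$.
\begin{enumerate}
\item Start with $S_0=0\in\HH$ and $a_0=-1$.
\item For $i=1,\dots,N$, set $v_i=\bigl(\alpha u_{S_{i-1}}(X_i)-a_{i-1}\bigr)_+$ and
\[
S_i=S_{i-1}+v_i\bigl(\Phi(Y_i)-\Phi(X_i)\bigr),\qquad a_i=a_{i-1}+\beta(v_i-1).
\]
\item Return $\hat\mu=W^{-1}\sum_iv_i\delta_{X_i}$, where $W=\sum_iv_i\ge v_1=1$.
\end{enumerate}
This takes $O(N^2)$ evaluations of the kernel $\langle\Phi(x),\Phi(y)\rangle$ and
no linear solves.

\section{Test systems}

We examine two families analytically.

\subsection{A chain with one unknown active coordinate}\label{sec:cube}

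\emph{Model.} The starting points are uniform on $[-1,1]^d$. For an unknown index
$j$, the transition density relative to the uniform distribution is
$1+\frac14(1+x_j)y_j$. The observable is $x_j$.

\emph{Clusters.} We use $A=\{x_k>c\}$, with $k$ uniform on $\{1,\dots,d\}$ and $c$
uniform on $[-1,1]$.

\subsection{Diffusions with rough forces}\label{sec:diff}

\emph{Model.} On the torus $(\mathbb{R}/2\pi\mathbb{Z})^d$, let $P=P_\tau$ be the
time-$\tau$ kernel of $dZ=b(Z)\,dt+\sqrt2\,dB$, where $B$ is Brownian motion. The
drift $b$ is bounded and measurable and need not be a gradient. The starting
points have a smooth positive density $\rho$ satisfying
\begin{equation}\label{eq:lsi}
|b-\nabla\log\rho|\le V,\qquad
\int g^2\log\frac{g^2}{\rho(g^2)}\,d\rho\le\frac2\lambda\int|\nabla g|^2\,d\rho
\quad\text{for all smooth }g.
\end{equation}
The log-Sobolev constant $\lambda$ belongs to the sampling distribution, so it
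does not describe the mixing of the dynamics. For uniform sampling, $\lambda=1$ in
every dimension \cite{bgl}.

\emph{Clusters.} We use smooth clusters with $|\nabla\chi|\le\ell$ and
$|\Delta\chi|\le\ell^2$.

\section{Results}

We summarize the results here. The appendix contains the statements and proofs.

\subsection{Arbitrary starting points}

Theorem~\ref{thm:consistent} shows that RiteWeight with random hyperplanes and
duration $\frac14\log N$ converges to $\pi$. The segments can come from long
trajectories, short trajectories, or adaptive sampling, provided every open set
receives a positive fraction of the starting points. The schedule uses no
information about the dynamics, which may be irreversible, periodic, or
deterministic. The distribution $\pi$ may be singular.

The theorem includes source-sink steady states. Replace any endpoint in the sink
by a draw from the source. The resulting kernel is Feller if the original kernel
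is Feller and gives no mass to the boundary of the sink. When its steady state is
unique, the total weight of the recycled segments converges to the steady flux
into the sink, which determines the mean first-passage time.

\subsection{No discretization error}

Theorem~\ref{thm:rate} treats independent starting points with law $\rho$. If
$d\pi/d\rho\propto e^{u_{\theta_*}}$ for some $\theta_*\in\HH$, RiteWeight achieves
$\I(\bar\mu)=O(N^{-1/2})$. The constant depends only on a bound for
$\|\theta_*\|$ and the confidence level. For uniformly ergodic dynamics, the
individual weights are also recovered, with total absolute error $O(N^{-1/4})$.

Theorem~\ref{thm:rect} gives the rate $N^{-1/2}$ for rectified reweighting with no
representation of $d\pi/d\rho$. It assumes instead that densities concentrated on
small sets spread out in one step.

For the system in Sec.~\ref{sec:cube}, RiteWeight has error
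$e^{O(\sqrt d)}N^{-1/2}$ and rectified reweighting has error $O(\sqrt{d/N})$. An
MSM with $n$ prescribed states has bias at least $n^{-2/d}/16$ on average over
$j$ (Proposition~\ref{prop:msm}).

\subsection{Arbitrarily short lag times}

For the diffusions in Sec.~\ref{sec:diff}, Theorem~\ref{thm:diff} bounds the flux
error per unit time:
\[
\E\bigl[(\I(\hat\mu)/\tau)^2\bigr]\le\frac{K\ell^2e^{3V^2/\lambda}}{N\tau}
\qquad\text{for all sufficiently small }\tau.
\]
Here and below, $K$ denotes an absolute constant. The bound depends on $N$ and
$\tau$ only through the total simulation time $N\tau$. It contains neither the
dimension nor any derivative of the drift.

\section{Discussion and conclusions}

Random clusters can remove discretization error because accuracy only requires
flux balance for superpositions of clusters. No single partition has to resolve
the steady state. The flux-scaled learning rate makes the average flux error
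telescope, and early stopping keeps the weights simple enough to generalize.

Several limits remain. Our RiteWeight theorems concern two clusters and small
learning rates, and they do not cover the many-cluster runs with $r=1$ in
\cite{rw}. Theorem~\ref{thm:rate} uses order $N^2\log N$ iterations, and its
constant is exponential in $\|\theta_*\|$. The rate theorems assume independent
segments and known bounds on the problem constants. Those constants and the norm
in \eqref{eq:obs} can grow with dimension, and the latter can also grow with the
relaxation time. Finally, the MSM lower bound does not apply to partitions learned
from the transitions.

\section*{Appendix A: Analysis of RiteWeight in continuous space}

We use two sampling models. The second is a special case of the first.

\begin{assumption}[Unbiased dynamics]\label{as:unbiased}
There is a filtration $(\F_i)$ such that $X_i$ is $\F_{i-1}$-measurable, $Y_i$ is
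$\F_i$-measurable, and $Y_i$ has conditional law $P(X_i,\cdot)$ given $\F_{i-1}$.
\end{assumption}

\begin{assumption}[Independent segments]\label{as:iid}
The pairs $(X_i,Y_i)$ are independent with law $\rho(dx)P(x,dy)$.
\end{assumption}

Throughout this appendix, the algorithm of Sec.~\ref{sec:rw} is run with
\begin{equation}\label{eq:T}
N\ge3,\qquad s\ge1,\qquad T\ge s^2N\log N,\qquad \eta=s/T.
\end{equation}
In particular, $\eta\le\frac12$ and $\eta^2T\le1/N$. Define
\[
J_t=\sum_iw_i^t\bigl(\Phi(Y_i)-\Phi(X_i)\bigr),\qquad
\theta_t=\eta\sum_{k<t}J_k,\qquad
\omega_i^\theta=\frac{e^{u_\theta(X_i)}}{\sum_je^{u_\theta(X_j)}}.
\]
The value of $J_t$ at a cluster $A$ is $F_{\rm in}-F_{\rm out}$, so
$|J_t(A)|\le1$. The first lemma shows that the weights stay near an exponential
family. The second controls sampling error uniformly over that family.

\begin{lemma}\label{lem:track}
Conditionally on the data, with probability at least $1-2/N$,
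\[
\sum_i|w_i^t-\omega_i^{\theta_t}|\le2N^{-1/2}\qquad\text{for all }t\le T.
\]
\end{lemma}

\begin{proof}
Let $A_k$ be the cluster used to update $w^k$. Since $|\log(1+x)-x|\le x^2$ for
$|x|\le\frac12$, equation \eqref{eq:update} gives
\[
\log w_i^t=c_t+u_{\theta_t}(X_i)+M_i^t+e_i^t,\qquad |e_i^t|\le\eta^2T\le N^{-1/2},
\]
where $c_t$ does not depend on $i$ and
\[
M_i^t=\eta\sum_{k<t}\Bigl[J_k(A_k)\bigl(1_{A_k}(X_i)-\tfrac12\bigr)
-\langle J_k,\Phi(X_i)\rangle\Bigr].
\]
This is a martingale in $t$. Each increment lies conditionally in an interval of
length $\eta$. By the maximal Azuma--Hoeffding inequality,
$\max_t|M_i^t|>N^{-1/2}$ has probability at most
$2\exp(-2/(N\eta^2T))\le2N^{-2}$. Take a union bound over $i$. Finally, the map
$x\mapsto(e^{x_i}/\sum_je^{x_j})_i$ is $1$-Lipschitz from $\ell^\infty$ to
$\ell^1$: the $\ell^1$ norm of its derivative in direction $y$ is a mean absolute
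deviation of $y$, which is at most $\|y\|_\infty$.
\end{proof}

\begin{lemma}\label{lem:uniform}
Let $\xi_i$ be random vectors of norm at most one in a separable Hilbert space.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:unbiased}, if the $\xi_i$ are martingale
differences for $(\F_i)$, then
\[
\E\sup_{\|\theta\|\le R}\Bigl\|\sum_i\omega_i^\theta\xi_i\Bigr\|\le e^RN^{-1/2}.
\]
\item[(ii)] Under Assumption~\ref{as:iid}, let $\xi_i=\xi(X_i,Y_i)$, and let
$\mu^\theta$ be the probability measure proportional to $e^{u_\theta}\rho$. Then
\[
\E\sup_{\|\theta\|\le R}\Bigl\|\sum_i\omega_i^\theta\xi_i
-\iint\xi(x,y)\,\mu^\theta(dx)P(x,dy)\Bigr\|\le2e^RN^{-1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Expand
$e^{u_\theta(x)}=\sum_k\langle\theta^{\otimes k},\Phi(x)^{\otimes k}\rangle/k!$.
For (i), orthogonality of martingale differences gives
\begin{equation}\label{eq:tensor}
\E\sup_{\|\theta\|\le R}\Bigl\|\frac1N\sum_ie^{u_\theta(X_i)}\xi_i\Bigr\|
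\le\sum_{k\ge0}\frac{R^k}{k!}\,
\E\Bigl\|\frac1N\sum_i\Phi(X_i)^{\otimes k}\otimes\xi_i\Bigr\|
\le\frac{e^{R/2}}{\sqrt N}.
\end{equation}
Divide by $N^{-1}\sum_ie^{u_\theta(X_i)}\ge e^{-R/2}$.

For (ii), the same argument proves \eqref{eq:tensor} with every summand centered
at its mean. Apply this to $\xi$ and to the constant $1$. Write $\hat n,\hat d$
for the empirical numerator and denominator and $n,d$ for their means. Then
$\|\hat n/\hat d-n/d\|\le(\|\hat n-n\|+|\hat d-d|)/\hat d$, because
$\|n/d\|\le1$.
\end{proof}

For consistency, we use a single split of the random hyperplane model in
\cite{rw}.

\begin{assumption}[Random hyperplanes]\label{as:plane}
The set $\X\subset\mathbb{R}^d$ is compact and has at least two points. The
cluster is $A=\{x:e\cdot x>c\}$, where $e$ is uniform on the unit sphere and,
given $e$, the offset $c$ is uniform between $\min_\X e\cdot x$ and
$\max_\X e\cdot x$.
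\end{assumption}

\begin{theorem}[Consistency of RiteWeight]\label{thm:consistent}
Suppose Assumptions~\ref{as:unbiased} and~\ref{as:plane} hold. Let $P$ be Feller,
meaning that it preserves continuous functions, with a unique stationary
distribution $\pi$. Suppose that every nonempty relatively open $U\subset\X$
satisfies
\[
\liminf_{N\to\infty}N^{-1}\#\{i\le N:X_i\in U\}>0\quad\text{almost surely}.
\]
Run RiteWeight with $s=\frac14\log N$ and \eqref{eq:T}. Then $\bar\mu\to\pi$
weakly, in probability.

Moreover, let $h_i$ be uniformly bounded $\F_i$-measurable variables with
$\E[h_i\mid\F_{i-1}]=h(X_i)$ for a continuous function $h$. Then
$\sum_i\bar w_ih_i\to\pi(h)$ in probability.
\end{theorem}

\begin{proof}
Any fixed point of $\X$ lies on the random hyperplane with probability zero, so
$\Phi$ is continuous by dominated convergence. Fix $\varepsilon>0$, and cover $\X$
by finitely many nonempty open sets on each of which $\Phi$ varies by at most
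$\varepsilon$. Let $p_N$ be the smallest fraction of starting points in one of
these sets. Then $\liminf p_N>0$ almost surely.

Since $\sum_i\omega_i^\theta\log(N\omega_i^\theta)\ge0$, we have
\[
\sum_i\omega_i^\theta u_\theta(X_i)
\ge\log\frac1N\sum_ie^{u_\theta(X_i)}
\ge\max_\X u_\theta-\varepsilon\|\theta\|+\log p_N.
\]
The second inequality keeps only the starting points in a covering set that
contains a maximizer. Also $\sum_i\omega_i^\theta u_\theta(Y_i)\le\max_\X u_\theta$
and $\|\theta_t\|\le s$. Hence, on the event of Lemma~\ref{lem:track},
\[
\langle\theta_t,J_t\rangle\le\varepsilon s+\log(1/p_N)+2sN^{-1/2}.
\]
Summing
$\|\theta_{t+1}\|^2\le\|\theta_t\|^2+2\eta\langle\theta_t,J_t\rangle+\eta^2$ gives
\[
\frac{\|\theta_T\|^2}{s^2}
\le2\varepsilon+\frac{2\log(1/p_N)}{s}+\frac4{\sqrt N}+\frac1{s^2}.
\]
As $\varepsilon$ is arbitrary,
$\theta_T/s=\sum_i\bar w_i(\Phi(Y_i)-\Phi(X_i))$ tends to zero in probability.

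Lemmas~\ref{lem:track} and~\ref{lem:uniform}(i), with $R=s$ and
$e^RN^{-1/2}=N^{-1/4}$, show that
\begin{equation}\label{eq:mart}
\sum_i\bar w_i\xi_i\to0\quad\text{in probability}
\end{equation}
for any uniformly bounded martingale differences $\xi_i$. Taking
$\xi_i=\Phi(Y_i)-P\Phi(X_i)$ yields $\I(\bar\mu)\to0$ in probability.

With $m=\mu P-\mu$, we have
$\I(\mu)^2=\iint\langle\Phi(x),\Phi(y)\rangle\,m(dx)\,m(dy)$. This is weakly
continuous in $\mu$ by the Feller property. If it vanishes, almost every
one-dimensional projection of $m$ vanishes. The Fourier transform of $m$ is then
zero, so $\mu=\pi$. By compactness, $\I$ is bounded away from zero outside each
weak neighborhood of $\pi$. This proves the first claim. The second follows from
\eqref{eq:mart} with $\xi_i=h_i-h(X_i)$.
\end{proof}

The next theorem holds on any measurable state space, for any law of hard
clusters. For signed measures, $\|\cdot\|_1$ denotes the total variation norm.

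\begin{theorem}[Monte Carlo rate for RiteWeight]\label{thm:rate}
Suppose Assumption~\ref{as:iid} holds and $P$ has a stationary distribution
$\pi=\mu^{\theta_*}$ with $\|\theta_*\|\le B$. For $\delta\in(0,1)$, set
\[
R=2B+3,\qquad s=\frac{\delta\sqrt N}{10\,e^R},
\]
and suppose \eqref{eq:T} holds. With probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
\I(\bar\mu)\le\frac{10\,(R+2)\,e^R}{\delta\sqrt N}.
\end{equation}
If also $\|\mu-\pi\|_1\le L\|\mu P-\mu\|_1$ for all probability measures $\mu$,
then on the same event
\begin{equation}\label{eq:weights}
\sum_i\Bigl|\bar w_i-\frac1N\frac{d\pi}{d\rho}(X_i)\Bigr|
\le\frac{LR}{\sqrt s}+\frac Rs.
\end{equation}
\end{theorem}

The last hypothesis holds with $L=2k$ whenever $P^k$ contracts total variation
distances by a factor $\frac12$.

\begin{proof}
\emph{Step 1: an entropy inequality.} Put $J^\theta=\int(P\Phi-\Phi)\,d\mu^\theta$
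and $D(\theta)=\KL(\mu^\theta P\,\|\,\mu^\theta)$. For $\mu=\mu^\theta$, the
function $\log(d\mu/d\pi)$ is bounded and equals $u_{\theta-\theta_*}$ up to a
constant. Therefore
\begin{align}
\langle\theta-\theta_*,J^\theta\rangle
&=\int\log\frac{d\mu}{d\pi}\;d(\mu P-\mu)\notag\\
&=\KL(\mu P\,\|\,\pi)-\KL(\mu\,\|\,\pi)-D(\theta)\le-D(\theta),\label{eq:entropy}
\end{align}
by the data processing inequality and $\pi P=\pi$.

\emph{Step 2: sampling errors.} Let $Z_1$ and $Z_2$ be the suprema in
Lemma~\ref{lem:uniform}(ii) for $\xi=\Phi(y)-\Phi(x)$ and $\xi=P\Phi(x)-\Phi(x)$.
In both cases the population average is $J^\theta$.

Write $g^\theta=d\mu^\theta/d\rho$ and $g_*=g^{\theta_*}$, and let $\hat\rho$ be
the empirical law of the starting points. For $\|\theta\|\le R$,
\begin{equation}\label{eq:l1}
\sum_i\Bigl|\omega_i^\theta-\frac{g_*(X_i)}N\Bigr|
\le|1-\hat\rho(g^\theta)|+\hat\rho(|g^\theta-g_*|)
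\le\|\mu^\theta-\pi\|_1+RZ_3,
\end{equation}
where
\[
RZ_3=\sup_{\|\theta\|\le R}|1-\hat\rho(g^\theta)|
+\sup_{\|\theta\|\le R}(\hat\rho-\rho)(|g^\theta-g_*|).
\]
Both suprema are nonnegative. The first has mean at most $e^RN^{-1/2}$ by the
centered form of \eqref{eq:tensor}. For the second, write
$g^\theta=e^{u_\theta-c}$ with $|c|\le R/2$. The functions $u_\theta-c$ have
Rademacher complexity at most $RN^{-1/2}$, and each map
$y\mapsto|e^y-g_*(X_i)|$ is $e^R$-Lipschitz on $[-R,R]$. Symmetrization and
contraction \cite{ssbd} bound the mean by $2Re^RN^{-1/2}$.

Thus $\E(Z_1+Z_2+Z_3)\le7e^RN^{-1/2}$. By Markov's inequality,
$Z_1+Z_2+Z_3\le0.8/s$ except with probability $7\delta/8$. Since $s\ge1$, we have
$2/N\le\delta/8$, and also $2N^{-1/2}\le0.2/s$. Intersect with the event of
Lemma~\ref{lem:track}. With probability at least $1-\delta$, every $t\le T$ with
$\|\theta_t\|\le R$ satisfies
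\begin{equation}\label{eq:good}
\|J_t-J^{\theta_t}\|\le\frac1s,\qquad
\Bigl\|\sum_iw_i^t(P\Phi-\Phi)(X_i)-J^{\theta_t}\Bigr\|\le\frac1s.
\end{equation}

\emph{Step 3: the iterates stay bounded.} We show by induction that
$\|\theta_t-\theta_*\|\le B+3$ for $t\le T$, which implies $\|\theta_t\|\le R$.
The case $t=0$ is immediate. If the claim holds for all $k<t$, then
\eqref{eq:entropy} and \eqref{eq:good} give, for those $k$,
\[
\|\theta_{k+1}-\theta_*\|^2\le\|\theta_k-\theta_*\|^2
-2\eta D(\theta_k)+2\eta(B+3)/s+\eta^2.
\]
Summing closes the induction:
\begin{equation}\label{eq:lyap}
\|\theta_t-\theta_*\|^2+2\eta\sum_{k<t}D(\theta_k)\le B^2+2(B+3)+1\le(B+3)^2.
\end{equation}

\emph{Step 4: averaging.} Since $T^{-1}\sum_{t<T}J_t=\theta_T/s$, averaging
\eqref{eq:good} gives $\I(\bar\mu)\le(R+2)/s$. This is \eqref{eq:rate}. By
Pinsker's inequality, Cauchy--Schwarz, and \eqref{eq:lyap}, the average of
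$\|\mu^{\theta_t}P-\mu^{\theta_t}\|_1$ over $t<T$ is at most $R/\sqrt s$.
Combining this with \eqref{eq:l1} and Lemma~\ref{lem:track} proves
\eqref{eq:weights}.
\end{proof}

\section*{Appendix B: Analysis of rectified reweighting}

For functions, $\|\cdot\|_p$ denotes the $L^p(\rho)$ norm.

\begin{assumption}[Escape from small sets]\label{as:escape}
There are $\gamma\in(0,1]$ and $C\ge1$ such that every bounded measurable $g\ge0$
satisfies
\[
\rho(g\,Pg)\le(1-\gamma)\|g\|_2^2+\gamma C\|g\|_1^2.
\]
\end{assumption}

This is a one-scale analogue of a super-Poincar\'e inequality \cite{fywang}, for a
measure $\rho$ that need not be invariant. It holds with $\gamma=1$ if the
transition density relative to $\rho$ is at most $C$. Allowing small $\gamma$ is
what keeps $C$ bounded at short lag times.

\begin{theorem}[Monte Carlo rate without regularity]\label{thm:rect}
Suppose Assumptions~\ref{as:iid} and~\ref{as:escape} hold. Let $\sigma>0$ satisfy
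$\int\|\Phi(y)-\Phi(x)\|^2P(x,dy)\le\sigma^2$ for all $x$. Run the algorithm of
Sec.~\ref{sec:rect} with
\[
\beta=\frac1{100\,C},\qquad
\alpha=\min\Bigl\{\frac\gamma{\sigma^2},\frac\beta{8\sigma}\Bigr\}.
\]
Then, for every $N\ge1$,
\[
\E\,\I(\hat\mu)^2\le\frac{KC\sigma(\sigma+\gamma C)}N.
\]
\end{theorem}

\begin{proof}
Put $z_i=\alpha u_{S_i}$, $g_i=(z_i-a_i)_+$, $m_i=\rho(g_i)$, and
$q_i=\rho(g_i^2)$. For each fixed $i$, these quantities are deterministically
bounded. Let $\E_i$ denote conditioning on the first $i$ segments, so that
$\E_iv_{i+1}=m_i$ and $\E_iv_{i+1}^2=q_i$. Define
\[
\bar q=\frac1N\sum_{i<N}\E q_i,\qquad
\epsilon=\Bigl(\frac1N\sum_{i<N}\E(m_i-1)^2\Bigr)^{1/2}.
\]
The average of $\E m_i^2$ over $i<N$ is at most $(1+\epsilon)^2$.

\emph{Step 1: the accumulated flux.} We have $z_i-a_i\le g_i$, with equality
wherever $g_i>0$. Since $P$ is positive and preserves constants,
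\[
\rho\bigl(g_i(Pz_i-z_i)\bigr)\le\rho(g_i\,Pg_i)-q_i\le\gamma(Cm_i^2-q_i).
\]
Expanding the square gives
\[
\alpha\bigl(\E_i\|S_{i+1}\|^2-\|S_i\|^2\bigr)
\le2\rho\bigl(g_i(Pz_i-z_i)\bigr)+\alpha\sigma^2q_i
\le2\gamma Cm_i^2-\gamma q_i.
\]
Therefore
\begin{equation}\label{eq:S}
\frac\alpha N\E\|S_N\|^2+\gamma\bar q\le2\gamma C(1+\epsilon)^2.
\end{equation}

\emph{Step 2: the normalization.} The function
$\Gamma(z,a)=a+\frac12\rho((z-a)_+^2)$ is jointly convex. A minimizer $a_i^\circ$
of $\Gamma(z_i,\cdot)$ exists, and $g_i^\circ=(z_i-a_i^\circ)_+$ has integral one.
The difference $g_i-g_i^\circ$ has constant sign, so
$\|g_i-g_i^\circ\|_1=|m_i-1|$. Set
\[
\Psi_i=\Gamma(z_i,a_i)-\Gamma(z_i,a_i^\circ)\ge0,
\]
and note that $\Psi_0=0$.

Write $\Delta z=z_{i+1}-z_i$ and $\Delta a=a_{i+1}-a_i$. The derivative of
$\frac12y_+^2$ is $1$-Lipschitz, which gives the first inequality below. Convexity
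at $(z_i,a_i^\circ)$ gives the second:
\begin{align*}
\Gamma(z_{i+1},a_{i+1})&\le\Gamma(z_i,a_i)+\rho(g_i\Delta z)+(1-m_i)\Delta a
+\|\Delta z\|_\infty^2+(\Delta a)^2,\\
\Gamma(z_{i+1},a_{i+1}^\circ)&\ge\Gamma(z_i,a_i^\circ)+\rho(g_i^\circ\Delta z).
\end{align*}
Here $\|\Delta z\|_\infty\le\alpha v_{i+1}\|\Phi(Y_{i+1})-\Phi(X_{i+1})\|$ and
$\Delta a=\beta(v_{i+1}-1)$. Subtracting and using $\alpha\sigma\le\beta/8$ yields
\[
\E_i\Psi_{i+1}-\Psi_i\le-\beta(m_i-1)^2+\frac\beta8m_i|m_i-1|
+\beta^2\Bigl(\frac{65}{64}q_i+1\Bigr).
\]
Sum over $i$, and use Cauchy--Schwarz and the bound
$\bar q\le2C(1+\epsilon)^2$ from \eqref{eq:S}:
\[
0\le\frac{\E\Psi_N}{\beta N}
\le-\epsilon^2+\tfrac18\epsilon(1+\epsilon)+0.031\,(1+\epsilon)^2.
\]
Thus $y=\epsilon/(1+\epsilon)$ satisfies $y^2-y/8\le0.031<\frac1{32}$. This forces
$y<\frac14$, so $\epsilon<\frac13$. Consequently
\begin{equation}\label{eq:three}
\bar q\le4C,\qquad\alpha\E\|S_N\|^2\le4\gamma CN,\qquad\E\Psi_N\le\beta N/8.
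\end{equation}

\emph{Step 3: the total weight.} We have $a_N+1=\beta(W-N)$. Let
$Z=\|z_N\|_\infty\le\alpha\|S_N\|$. Suppose that $\beta N\ge32$, $W<N/2$, and
$Z\le\beta N/4$. Then $D=-a_N-1-Z$ exceeds $\beta N/4$, and
\[
\Gamma(z_N,a_N)\ge a_N+\tfrac12(D+1)^2=\tfrac12D^2-Z-\tfrac12,\qquad
\Gamma(z_N,Z-1)\le Z-\tfrac12.
\]
Hence $\Psi_N\ge\frac12D^2-2Z\ge(\beta N)^2/64$. Markov's inequality for $\Psi_N$
and $Z^2$, together with \eqref{eq:three}, gives
\begin{equation}\label{eq:W}
\Pr(W<N/2)\le\frac{32}{\beta N}+\frac{64\,\alpha\gamma C}{\beta^2N}
\le\frac{KC(\sigma+\gamma C)}{\sigma N}.
\end{equation}
This bound is trivial when $\beta N<32$.

\emph{Step 4: the true flux.} Write
\[
\sum_iv_i(P\Phi-\Phi)(X_i)=S_N-\sum_iv_i\bigl(\Phi(Y_i)-P\Phi(X_i)\bigr).
\]
The weight $v_i$ is chosen before $Y_i$ is seen. The last sum is therefore a
martingale, with mean square at most $\sigma^2N\bar q\le4C\sigma^2N$. By
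\eqref{eq:three}, $\E\|S_N\|^2\le4CN(\sigma^2+800\gamma C\sigma)$. On
$\{W\ge N/2\}$, divide these bounds by $(N/2)^2$. On the complement, use
$\I(\hat\mu)\le\sigma$ and \eqref{eq:W}.
\end{proof}

\section*{Appendix C: Analysis of the test systems}

\begin{theorem}[Uniformity in the lag time]\label{thm:diff}
Consider the model of Sec.~\ref{sec:diff} with independent segments. For
$0<\tau\le1/(2\lambda)$, Assumption~\ref{as:escape} holds with
\[
\gamma=\lambda\tau/4,\qquad C=e^{3V^2/\lambda}.
\]
If also $\tau\le\min\{(\|b\|_\infty+\ell)^{-2},\,\ell^2/(\lambda C)^2\}$, then
rectified reweighting, tuned as in Theorem~\ref{thm:rect} with
$\sigma^2=6\ell^2\tau$, satisfies
\begin{equation}\label{eq:diff}
\E\bigl[(\I(\hat\mu)/\tau)^2\bigr]\le\frac{K\ell^2e^{3V^2/\lambda}}{N\tau}.
\end{equation}
In particular, suppose $f-\pi(f)=-(\Delta+b\cdot\nabla)u_\theta$ with
$u_\theta\in C^2$. Let $f_\tau=\tau^{-1}\int_0^\tau P_tf\,dt$ be the expected
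average of $f$ along a segment. Then $\E|\hat\mu(f_\tau)-\pi(f)|^2$ is at most
$\|\theta\|^2$ times the right side of \eqref{eq:diff}.
\end{theorem}

\begin{proof}
Let $Q$ be the time-$\tau$ kernel of the diffusion with drift $\nabla\log\rho$.
Gross's theorem \cite{gross,bgl} states that the log-Sobolev inequality in
\eqref{eq:lsi} implies $\|Qh\|_q\le\|h\|_{q_0}$ whenever
$q-1=e^{2\lambda\tau}(q_0-1)>0$. By Girsanov's theorem, the path law with drift $b$
has a density relative to the reference path law, and the fourth moment of this
density is at most $e^{3V^2\tau}$.

Put $M=e^{3V^2\tau/4}$. For bounded $g\ge0$, H\"older's inequality gives
$Pg\le M(Qg^{4/3})^{3/4}$. Gross's theorem with $q=\frac32$ then gives
\[
\|Pg\|_2\le M\|g\|_p,\qquad p=\tfrac13(4+2e^{-x}),\qquad x=2\lambda\tau\le1.
\]
The function $2/p-1=(e^x-1)/(2e^x+1)$ is concave on $[0,1]$, vanishes at $0$, and
exceeds $\frac14$ at $1$. It is therefore at least $x/4=2\gamma$, so
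$p\le2/(1+2\gamma)$. Interpolation and the weighted arithmetic-geometric mean
inequality yield
\[
\rho(g\,Pg)\le M\|g\|_1^{2\gamma}\|g\|_2^{2-2\gamma}
\le(1-\gamma)\|g\|_2^2+\gamma M^{1/\gamma}\|g\|_1^2.
\]
Since $M^{1/\gamma}=C$, this proves the first claim.

For each cluster and each starting point, It\^o's formula gives
\[
\E|\chi(Z_\tau)-\chi(Z_0)|^2
\le4\ell^2\tau+2\tau^2\ell^2(\|b\|_\infty+\ell)^2\le6\ell^2\tau.
\]
The restriction on $\tau$ also gives $\gamma C\le\sigma$. Hence
Theorem~\ref{thm:rect} implies \eqref{eq:diff}. Finally, Dynkin's formula gives
$f_\tau-\pi(f)=(u_\theta-Pu_\theta)/\tau$, so
$|\hat\mu(f_\tau)-\pi(f)|\le\|\theta\|\,\I(\hat\mu)/\tau$.
\end{proof}

\begin{proposition}[Separation from a fixed partition]\label{prop:msm}
In the model of Sec.~\ref{sec:cube} with independent segments, RiteWeight
estimates $\pi(x_j)$ with error $e^{O(\sqrt d)}N^{-1/2}$ at any fixed confidence
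level. Rectified reweighting has mean square error at most $Kd/N$. For every
partition into $n$ cells that does not depend on $j$, single-shot MSM reweighting
with infinite data has absolute bias at least $n^{-2/d}/16$ on average over $j$.
\end{proposition}

\begin{proof}
Direct calculation gives $d\pi/d\rho=1+\frac3{11}x_j$ and $\pi(x_j)=\frac1{11}$.
The function $u=\frac{12}{11}x_j$ solves $u-Pu=x_j-\frac1{11}$. Any continuously
differentiable function $h(x_j)$ equals $u_\theta$ up to a constant, where
$\theta(k,c)=2d\,h'(c)1_{k=j}$ and $\|\theta\|\le2\sqrt d\,\|h'\|_\infty$. Thus
Theorem~\ref{thm:rate} applies with $B=\sqrt d$, and \eqref{eq:obs} applies with
$\|\theta\|\le3\sqrt d$. Theorem~\ref{thm:rect} applies with $\gamma=\sigma=1$ and
$C=\frac32$. This proves the upper bounds.

Let $I$ be the cell containing $x\sim\rho$. Put $q_j=\E(\E[x_j\mid I])^2$ and
$D_j=\E\operatorname{Var}(x_j\mid I)=\frac13-q_j$. The MSM estimate is $\mu=g\rho$,
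where $g$ is constant on cells and $\mu P$ agrees with $\mu$ on each cell. Writing
$m=\mu(x_j)$, we obtain $g=1+\frac14(1+m)\E[x_j\mid I]$. Hence $m=q_j/(4-q_j)$ and
\[
\frac1{11}-m=\frac{12D_j}{11(4-q_j)}\ge\frac3{11}D_j.
\]
The conditional differential entropy of $x$ given $I$ is at least
$d\log2-\log n$. By the Gaussian entropy bound, it is at most
$\frac12\sum_j\log(17.08\,D_j)$. The arithmetic-geometric mean inequality now gives
$d^{-1}\sum_jD_j\ge4n^{-2/d}/17.08$. Multiplying by $\frac3{11}$ completes the
proof.
\end{proof}

\end{document}
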